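# A SHORT CONVERGENCE PROOF FOR INEXACT TRUST-REGION SQP ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Heinkenschloss and Vicente for composite-step trust-region SQP algorithms with inexact problem information. The proof follows a single quantity, the larger of the trust-region radius and a multiple of the constraint violation. Inspecting one iteration at which this quantity reaches a new minimum bounds both the radius and the penalty parameter. The proof also shows that one of the two accuracy requirements on the tangential step can be deleted. We work under the smoothness, nonsingularity, and boundedness assumptions of the original proof. Three of them are used there without being fully stated: the steps stay in the region of smoothness, the trial multipliers are bounded, and the curvature of the reduced model is bounded from both sides. Examples show that none of the three can be omitted.

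**Keywords.** Nonlinear programming, trust-region methods, SQP methods, inexact linear system solves, global convergence

**AMS subject classification.** 49M37, 90C30, 90C55

## 1. Introduction

In this paper we revisit the convergence theory of trust-region sequential quadratic programming (SQP) algorithms for the problem

$$
\min\ f(y,u)\quad\text{s.t.}\quad C(y,u)=0, \tag{1.1}
$$

with states $y\in\mathbb R^m$, controls $u\in\mathbb R^{n-m}$, and functions $f:\mathbb R^n\to\mathbb R$, $C:\mathbb R^n\to\mathbb R^m$. When the constraint is a discretized differential equation, systems involving the partial Jacobian $C_y$ are often solved iteratively, and so both the reduced gradients and the steps carry errors. Heinkenschloss and Vicente [5, Th. 4.5] proved that computable bounds on these errors preserve global convergence, in the sense that the first-order optimality residual tends to zero along a subsequence. Our goal is a simpler proof of this theorem.

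The proof in [5] modifies the theory of Dennis, El-Alem, and Maciel [1], and refers to [1] for most of the argument. That theory proceeds in stages. It bounds the radius from below at the iterations that increase the penalty parameter, by a case analysis of the preceding rejected steps. It deduces that the penalty parameter is bounded, and then bounds the radius a second time, now at all iterations. Finally it proves asymptotic feasibility and, from that, stationarity. To accommodate inexact tangential steps, [5] adds a correction term to the predicted decrease, together with an accuracy requirement that controls it. The later inexact methods in [4, 8] build on the same framework, and [3] analyzes a related method with exact derivatives and nonmonotone penalty parameters. Recent work on inexact SQP, such as [6, 7], treats different algorithms. We know of no proof of [5, Th. 4.5] that avoids the chain of arguments in [1].

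Several of our ingredients come from [1]. These are the distinction between iterations at which the constraint violation is small or large relative to the radius, the lower bound on the radius in terms of the violation, and the estimate of the penalty parameter at the moment it is increased (see also [2]). Two things are done differently.

First, we study the new minima of $\max\{\Delta_k,\beta\|C(x_k)\|\}$, where $\Delta_k$ is the radius and $\beta$ is a suitable constant. A small new minimum can only follow a rejected step whose predicted decrease is at least proportional to the radius, and the minimum itself bounds the penalty parameter used in that step. This one observation replaces both lower bounds on the radius and the analysis of sequences of rejected steps. No separate proof of asymptotic feasibility is needed.

Second, we absorb the residual of the tangential step into the Taylor remainder of $C$. The correction term of [5] and its accuracy requirement [5, (4.10)] then never appear.

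The resulting proof consists of two lemmas and a short main argument. Taylor's theorem is the only outside result used.

Section 2 describes the algorithm. Section 3 states the assumptions and proves the theorem. Three of our assumptions are more explicit than those printed in [5]. Section 4 shows that the proof in [5] uses them too, and that the theorem is false without them. Section 5 contains the conclusions.

Our notation follows [5]. We write $x=(y,u)$, and a subscript $k$ indicates evaluation at the $k$th iterate. Norms are Euclidean, and $c_k=\|C_k\|$. The relation $a_k\lesssim b_k$ means that $a_k\le\kappa b_k$ for some $\kappa>0$ independent of $k$, and $O(b_k)$ denotes a term whose norm is $\lesssim b_k$.

## 2. Trust-region SQP methods with inexactness

This section recalls the algorithm of [5, § 4]. Let $J=(C_y\mid C_u)$ be the Jacobian of $C$, and define

$$
\ell(x,\lambda)=f(x)+\lambda^TC(x),\qquad 
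L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2,\qquad
W=\begin{pmatrix}-C_y^{-1}C_u\\ I\end{pmatrix}.
$$

Thus $JW=0$. Given a symmetric matrix $H_k$, the model of the Lagrangian is

$$
q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks .
$$

All constants $\kappa_i$ and $\xi_i$ below are positive and independent of $k$.

### 2.1. The main components of the algorithm

**2.1.1. The quasi-normal step.** This step has the form $s_k^{\mathsf n}=((s_y^{\mathsf n})_k,0)$. We denote its linearized residual and its gain in feasibility by

$$
v_k=C_k+J_ks_k^{\mathsf n},\qquad N_k=c_k^2-\|v_k\|^2 .
$$

The requirements are

$$
\|s_k^{\mathsf n}\|\le\min\{\Delta_k,\kappa_3c_k\},\qquad
N_k\ge\kappa_1c_k\min\{\kappa_2c_k,\Delta_k\}. \tag{2.1}
$$

In particular, $\|v_k\|\le c_k$.

**2.1.2. The tangential step.** One first computes an approximate reduced gradient $\widehat g_k$ with

$$
\|\widehat g_k-W_k^T(H_ks_k^{\mathsf n}+\nabla_x\ell_k)\|\le\xi_1\min\{\|\widehat g_k\|,\Delta_k\}. \tag{2.2}
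$$

Let $B_k$ be the approximation of the reduced Hessian $W_k^TH_kW_k$. The $u$-component $(s_u)_k$ decreases the reduced model by

$$
T_k=-\widehat g_k^T(s_u)_k-\tfrac12(s_u)_k^TB_k(s_u)_k ,
$$

and it must satisfy

$$
\|(s_u)_k\|\le\Delta_k,\qquad 
T_k\ge\kappa_4\|\widehat g_k\|\min\{\kappa_5\|\widehat g_k\|,\kappa_6\Delta_k\}. \tag{2.3}
$$

The tangential step $s_k^{\mathsf t}=((s_y^{\mathsf t})_k,(s_u)_k)$ is completed by an inexact linear solve, whose residual $r_k=J_ks_k^{\mathsf t}$ obeys

$$
\|r_k\|\le\xi_3\Delta_k\|(s_u)_k\|. \tag{2.4}
$$

The trial step is $s_k=s_k^{\mathsf n}+s_k^{\mathsf t}$. We set

$$
\sigma_k=\max\{\|s_k^{\mathsf n}\|,\|(s_u)_k\|\}\le\Delta_k .
$$

**2.1.3. Measuring progress.** Given a trial multiplier $\lambda_k^+$, let $\Delta\lambda_k=\lambda_k^+-\lambda_k$ and

$$
A_k=T_k+q_k(0)-q_k(s_k^{\mathsf n})-\Delta\lambda_k^Tv_k. \tag{2.5}
$$

The actual and predicted decreases are

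$$
\mathrm{ared}_k=L(x_k,\lambda_k;\rho_k)-L(x_k+s_k,\lambda_k^+;\rho_k),\qquad
\mathrm{pred}_k=A_k+\rho_kN_k .
$$

### 2.2. Statement of the algorithm

**Algorithm 2.1** (Inexact trust-region SQP algorithm).

Choose $x_0$, $\lambda_0$, $\Delta_0>0$, $\rho_{-1}\ge1$, $\bar\rho>0$, $\alpha_1,\eta_1\in(0,1)$, $0<\Delta_{\min}\le\Delta_{\max}$, and $\epsilon_{tol}\ge0$. For $k=0,1,2,\dots$:

1. Compute $s_k^{\mathsf n}$ and $\widehat g_k$ satisfying (2.1) and (2.2).
2. Stop if $c_k+\|\widehat g_k\|\le\epsilon_{tol}$.
3. Compute $(s_u)_k$ satisfying (2.3), and compute $\lambda_k^+$.
4. If $2A_k+\rho_{k-1}N_k\ge0$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=\bar\rho-2A_k/N_k$.
5. Compute $(s_y^{\mathsf t})_k$ satisfying (2.4).
6. If $\mathrm{ared}_k<\eta_1\mathrm{pred}_k$, reject the step: set $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)$ and $\Delta_{k+1}=\alpha_1\sigma_k$. Otherwise accept it: set $(x_{k+1},\lambda_{k+1})=(x_k+s_k,\lambda_k^+)$ and choose $\Delta_{k+1}$ with $\max\{\Delta_{\min},\Delta_k\}\le\Delta_{k+1}\le\Delta_{\max}$.

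This is [5, Alg. 4.3] with the additional requirement [5, (4.10)] removed from step 5. Every run of that algorithm is therefore a run of Algorithm 2.1.

If the algorithm does not stop in step 2, then $\sigma_k>0$ by (2.1) or (2.3), so the radii stay positive. If $c_k>0$, then $N_k>0$. If $c_k=0$, then $N_k=0$ and $A_k=T_k>0$. Hence step 4 never divides by zero. That step changes the penalty parameter only when $A_k<0$, and then increases it by at least $\bar\rho$. In all cases,

$$
\rho_k\ge1,\qquad \mathrm{pred}_k\ge\tfrac12\rho_kN_k,\qquad \mathrm{pred}_k>0. \tag{2.6}
$$

## 3. First-order global convergence of the algorithm

### 3.1. Assumptions and statement of the result

Let $\Omega\subset\mathbb R^n$ be an open set containing all segments $[x_k,x_k+s_k]$. We assume the following.

- **A.1** $f$ and $C$ are twice continuously differentiable on $\Omega$.
- **A.2** $C_y$ is invertible at every point of $\Omega$.
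- **A.3** $f$, $C$, their first and second derivatives, and $C_y^{-1}$ are bounded on $\Omega$.
- **A.4** $H_k$, $W_k$, and the multipliers $\lambda_k$, $\lambda_k^+$ are bounded.
- **A.5** $|(s_u)_k^TB_k(s_u)_k|\le\xi_2\|(s_u)_k\|^2$ for all $k$.

These are assumptions A.1–A.4 and condition (4.5) of [5], in the form in which they are used there (see section 4). Note that $c_k$ and $\Delta_k$ are bounded above. We use this without further mention.

**Theorem 3.1.** *Under these assumptions, if Algorithm 2.1 does not stop, then*

$$
\liminf_{k\to\infty}\big(\|\widehat g_k\|+\|C_k\|\big)=0 \tag{3.1}
$$

*and*

$$
\liminf_{k\to\infty}\big(\|W_k^T\nabla f_k\|+\|C_k\|\big)=0. \tag{3.2}
$$

*In particular, the algorithm stops whenever $\epsilon_{tol}>0$.*

### 3.2. Rejected steps

The first lemma is the only place where Taylor expansions occur.

**Lemma 3.2.** *If $s_k$ is rejected, then*

$$
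\mathrm{pred}_k\lesssim\Delta_k\Delta_{k+1}\big(1+\rho_k(c_k+\Delta_{k+1})\big). \tag{3.3}
$$

*Proof.* We drop the index $k$ and note that $\sigma^2\le\Delta\sigma$. Since $s^{\mathsf t}=Ws_u+(C_y^{-1}r,0)$, condition (2.4) gives

$$
s=s^{\mathsf n}+Ws_u+O(\Delta\sigma)=O(\sigma).
$$

By Taylor's theorem and $JW=0$,

$$
C(x+s)=v+O(\Delta\sigma),
$$

and hence

$$
\begin{aligned}
\ell(x,\lambda)-\ell(x+s,\lambda^+)
&=\ell(x,\lambda)-\ell(x+s,\lambda)-(\Delta\lambda)^TC(x+s)\\
&=-\nabla_x\ell^T(s^{\mathsf n}+Ws_u)-(\Delta\lambda)^Tv+O(\Delta\sigma)\\
&=A+O(\Delta\sigma).
\end{aligned}
$$

The last equality holds because $\widehat g=W^T\nabla_x\ell+O(\Delta)$ by (2.1) and (2.2), and because the two quadratic terms in $A$ are $O(\sigma^2)$ by A.4 and A.5. Since $\|v\|\le c$, we obtain

$$
\mathrm{pred}-\mathrm{ared}
=O(\Delta\sigma)+\rho\big(\|C(x+s)\|^2-\|v\|^2\big)
\lesssim\Delta\sigma+\rho\,\Delta\sigma\,(c+\sigma).
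$$

For a rejected step the left side exceeds $(1-\eta_1)\mathrm{pred}$, and $\sigma=\Delta_{k+1}/\alpha_1$. ∎

**Lemma 3.3.** *For all $k$ we have $c_k\lesssim\Delta_k$, and consequently $N_k\gtrsim c_k^2$.*

*Proof.* If $s_k$ is accepted, then $c_{k+1}\lesssim\Delta_{\min}\le\Delta_{k+1}$. If $s_k$ is rejected, then $c_{k+1}=c_k$, and we may suppose that $c_k>0$. When $c_k\le\Delta_k$, (2.1) gives

$$
c_k^2\lesssim N_k=(c_k+\|v_k\|)(c_k-\|v_k\|)\le2c_k\|J_ks_k^{\mathsf n}\|\lesssim c_k\Delta_{k+1}.
$$

When $c_k>\Delta_k$, (2.1), (2.6), and (3.3) give

$$
\rho_kc_k\Delta_k\lesssim\mathrm{pred}_k\lesssim\rho_k\Delta_k\Delta_{k+1}.
$$

In both cases $c_{k+1}\lesssim\Delta_{k+1}$. Enlarging the constant covers the index $0$. The bound on $N_k$ now follows from (2.1). ∎

### 3.3. Proof of Theorem 3.1

Suppose that (3.1) fails. Since the algorithm does not stop, there is $\epsilon>0$ with $\|\widehat g_k\|+c_k\ge\epsilon$ for all $k$. Constants may now depend on $\epsilon$.

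If $\|\widehat g_k\|\ge\epsilon/2$, then $T_k\gtrsim\Delta_k$ by (2.3). Otherwise $c_k\ge\epsilon/2\gtrsim\Delta_k$. Thus $T_k+c_k\gtrsim\Delta_k$ for all $k$. Moreover, $A_k=T_k+O(c_k)$ by (2.1) and (2.5). Hence there are constants $a,\beta>0$ such that

$$
A_k\ge a(2\Delta_k-\beta c_k). \tag{3.4}
$$

Define the bounded positive sequence

$$
\mu_k=\max\{\Delta_k,\beta c_k\}.
$$

By (3.4),

$$
\mathrm{pred}_k\ge a\Delta_k\qquad\text{whenever }\mu_k=\Delta_k. \tag{3.5}
$$

If iteration $j$ increases the penalty parameter, then $A_j<0$, and (3.4) shows that $\mu_j=\beta c_j$ and $-A_j\le a\beta c_j$. Lemma 3.3 then gives $\rho_j=\bar\rho-2A_j/N_j\lesssim1/\mu_j$. Each $\rho_k$ equals $\rho_{-1}$ or one of these values with $j\le k$, so

$$
\rho_k\min\{\mu_0,\dots,\mu_k\}\lesssim1. \tag{3.6}
$$

We claim that $\mu_k$ is bounded away from zero. Consider any $k$ with

$$
\mu_{k+1}<\min\{\Delta_{\min},\mu_0,\dots,\mu_k\}.
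$$

Since $\Delta_{k+1}<\Delta_{\min}$, the step $s_k$ was rejected. Therefore $\beta c_k=\beta c_{k+1}\le\mu_{k+1}<\mu_k$, which forces $\mu_k=\Delta_k$. Applying (3.5), (3.3), and (3.6) in turn, we find

$$
\Delta_k\lesssim\mathrm{pred}_k\lesssim\Delta_k\,\mu_{k+1}(1+\rho_k\mu_{k+1})\lesssim\Delta_k\,\mu_{k+1}.
$$

So $\mu_{k+1}\ge\delta$ for some $\delta>0$ independent of $k$. By induction, $\mu_k\ge\min\{\Delta_{\min},\mu_0,\delta\}$ for all $k$, as claimed.

The claim has three consequences.

- By (3.6), $\rho_k$ is bounded. Each increase is at least $\bar\rho$, so $\rho_k$ equals a constant $\rho_*$ for large $k$.
- By Lemma 3.3, $\Delta_k\gtrsim\mu_k\gtrsim1$. A rejection gives $\Delta_{k+1}\le\alpha_1\Delta_k$, so infinitely many steps are accepted.
- We have $\mathrm{pred}_k\gtrsim1$. This follows from (3.5) if $\mu_k=\Delta_k$, and from $\mathrm{pred}_k\ge N_k/2\gtrsim c_k^2$ if $\mu_k=\beta c_k$.

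For large $k$, the value $L(x_k,\lambda_k;\rho_*)$ is thus unchanged by rejected steps and falls by at least a fixed positive amount at each of infinitely many accepted steps. But it is bounded by A.3 and A.4. This contradiction proves (3.1).

Finally, $J_kW_k=0$ implies $W_k^T\nabla f_k=W_k^T\nabla_x\ell_k$. By (2.2) and (2.1),

$$
\|W_k^T\nabla f_k\|\le(1+\xi_1)\|\widehat g_k\|+\|W_k^TH_ks_k^{\mathsf n}\|\lesssim\|\widehat g_k\|+c_k ,
$$

and (3.2) follows from (3.1). ∎

## 4. Discussion of the assumptions

The wording of section 3.1 differs from that of [5] in three places. In each place the proof in [5] uses our version, and the weaker reading makes the theorem false. The examples below serve only to show this.

In all three, $y$ and $u$ are scalars, $H_k=0$, $\lambda_0=0$, $\Delta_0=\Delta_{\min}=\Delta_{\max}=1$, $\alpha_1=1/4$, and $\epsilon_{tol}<1$. Unless stated otherwise, $\Omega=(-2,2)^2$, $f=u$, $C=y$, $x_0=0$, $B_k=0$, and $\lambda_k^+=0$. The iterates are feasible, the reduced gradient $\widehat g_k=1$ is exact, and $s_k=(0,-\Delta_k)$ has residual $r_k=0$. All step requirements of [5] are then satisfied, yet (3.1) and (3.2) fail.

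**4.1. The region of smoothness.** The assumptions in [5] place only $x_k$ and $x_k+s_k$ in $\Omega$, but [5, (4.21)] uses second derivatives between these points. To see that the endpoints do not suffice, remove the line $u=0$ from $\Omega$, redefine $f=u+2$ for $u\le0$, and start at $(0,1/3)$. At $u=4^{-j}/3$, the steps of lengths $1,\dots,4^{-j}$ cross the line, increase $f$, and are rejected. The next step is accepted and leads to $u=4^{-j-1}/3$. This repeats forever.

**4.2. The trial multipliers.** In [5] the trial multiplier is called $\lambda_{k+1}$ and is overwritten after a rejection. The estimate [5, (4.25)] uses the multiplier bound before the overwriting, as we do. For an example, take $C=y+u^2$ and $\lambda_k^+=1/\Delta_k$. Then $\mathrm{pred}_k=\Delta_k$ and $\mathrm{ared}_k=-\rho_k\Delta_k^4$. Every step is rejected, although the retained multipliers are all zero.

**4.3. The curvature of the reduced model.** Condition [5, (4.5)] is printed without the absolute value in A.5, but it is used to obtain the two-sided estimate [5, (4.18)]. The choice $B_k=-2/(\eta_1\Delta_k)$ satisfies the upper bound alone. It gives $\mathrm{ared}_k/\mathrm{pred}_k=\eta_1/(1+\eta_1)<\eta_1$, so again every step is rejected.

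## 5. Conclusions

We have proved the global convergence theorem of [5] under the assumptions used in its original proof, without appeal to the theory in [1]. The mutual dependence of the radius and the penalty parameter is resolved at a single iteration, one at which $\max\{\Delta_k,\beta\|C_k\|\}$ reaches a new minimum.

The proof also shows that, for this theorem, the linear solve for the $y$-component of the tangential step may be stopped as soon as (2.4) holds. That test involves neither the penalty parameter, nor the multipliers, nor the predicted decrease. The additional test [5, (4.10)] may still reduce the number of rejected steps in practice, a question we have not studied.
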